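# On the Complexity of Determination of Immobile Indices for Linear SIP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear Semi-Infinite Programming (SIP) problems with one constraint function, an explicitly given polynomial with rational coefficients whose index runs over an interval. The DIO algorithm of Kostyukova, Tchemisova and Yermalinskaya finds the immobile indices of such a problem in finitely many steps, starting from a suitable feasible point. We show how far this finiteness is from efficiency.

If a starting point is known to exist but is not supplied, deciding whether there is an immobile index is PosSLP-hard, even when all immobility orders are at most one. If a rational starting point is supplied, the question remains at least as hard as comparing a sum of square roots with an integer. If feasibility is not assumed, verification of the Slater condition is polynomially equivalent to the feasibility problem for finite systems of such constraints, and so is at least as hard as exact second-order cone feasibility.

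Two further bounds are unconditional. For constraints of degree $d$ with finitely many immobile indices, the largest algebraic degree of an immobile index is $2^{\Theta(d)}$. There are also problems of size polynomial in $N$ that satisfy the Slater condition although every rational feasible point needs $2^{\Omega(N)}$ bits.

**Keywords:** Linear Semi-Infinite Programming, immobile index, DIO algorithm, Slater condition, nonnegative polynomial, straight-line program, algebraic degree.

## 1 Introduction

Much of the theory of Semi-Infinite Programming (SIP) rests on the Slater condition (see (Hettich and Kortanek, 1993)). Kostyukova, Tchemisova and Yermalinskaya (2008; 2010) showed how to do without it for convex problems indexed by an interval. They introduced *immobile indices*, at which the constraint is active for every feasible point, and their *immobility orders*. With these data they obtained an optimality criterion that needs no constraint qualification. Their DIO algorithm starts from a feasible point and determines the data in finitely many iterations. In particular, it decides whether the Slater condition holds.

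Three questions about possible improvements of this result are natural:

1) Can the immobile indices be determined in polynomial time?

2) Do the immobile indices and the starting point have short descriptions?

3) How much of the difficulty is removed when the starting point is supplied?

We study them in a very favourable setting. The constraint is affine in the variables and is an explicitly given polynomial in one index. Such problems are special semidefinite programs (see, for example, (Papp, 2017)). Feasibility of a given rational point can be checked in polynomial time, and its strict feasibility has short certificates (see (Bender, di Dio and Tsigaridas, 2025)).

The closest earlier lower bounds concern general semidefinite programs. Tarasov and Vyalyi (2008) reduced to semidefinite feasibility the problem, now called PosSLP, of finding the sign of an integer given by an arithmetic circuit. Bodirsky, Loho and Skomra (2024) did the same for simple stochastic games. Khachiyan's system of repeated squarings has only solutions of exponential size (Porkolab and Khachiyan, 1997; Pataki and Touzov, 2021). Optimal solutions of generic semidefinite programs have high algebraic degree (Nie, Ranestad and Sturmfels, 2010), but immobile indices occur only in degenerate problems. The hardness result of Bläser, Dörfler and Jindal (2024) for one univariate polynomial concerns a succinctly given polynomial of exponential degree.

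The two reductions above and Khachiyan's system use a separate matrix block for each operation. This device is not available for one polynomial constraint. A polynomial is determined by its restriction to any subinterval, so constraints cannot simply be placed side by side. We know of no earlier hardness result for this class.

Here we let the immobile indices themselves do the computation. Linear identities between polynomials force a zero of the constraint function to move along the interval, and its successive positions are the values computed by a circuit. This gives the following results. Assumptions 1 and 2 are those of the DIO algorithm and are recalled in Section 2.

- Under Assumptions 1 and 2, with no feasible point supplied, deciding whether an immobile index exists is PosSLP-hard (Theorem 4.2).
- Without these assumptions, verification of the Slater condition for one constraint is polynomially equivalent to the feasibility problem for finite systems of constraints. The latter includes second-order cone feasibility (Theorem 4.4, Corollary 4.5).
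- Under Assumption 1, the largest algebraic degree of an immobile index for constraints of degree $d$ is $2^{\Theta(d)}$ (Theorem 3.5).
- Even under the Slater condition, a rational feasible point of polynomial size need not exist (Proposition 4.6).
- Given a rational starting point, the DIO algorithm is polynomial if the active indices of this point are rational. Without this restriction its task is at least as hard as the sum of square roots problem (Proposition 4.7).

Section 2 contains the definitions. In Section 3 we describe and justify the main construction and give an explicit example. Section 4 derives the complexity bounds, and Section 5 discusses their scope.

## 2 Immobile indices of polynomial SIP problems

Consider the problem

$$
\begin{aligned}
& c(x)\longrightarrow\min,\\
\text{s.t. }& f(x,t)=f_0(t)+\sum_{i=1}^n x_if_i(t)\le 0,\quad \forall t\in T=[-1,1],
\end{aligned}\tag{2.1}
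$$

where $x\in\mathbb R^n$ and $f_0,\dots,f_n\in\mathbb Q[t]$ have degree at most $d$. The *size* of the problem is the number of bits needed to list all their coefficients, including the zero ones. The objective function plays no role below.

Let $X$ be the feasible set. The Slater condition means that $f(x,\cdot)<0$ on $T$ for some $x$. The next definition and the two assumptions are those of (Kostyukova et al., 2008), specialized to (2.1).

**Definition 2.1.** The set of immobile indices is $T_*=\{t\in T: f(x,t)=0\ \ \forall x\in X\}$. The immobility order $q(t)$ is the largest integer $q\ge -1$ such that $\partial^sf(x,t)/\partial t^s=0$ for all $x\in X$ and $0\le s\le q$.

**Assumption 1.** There is $\bar x\in X$ with $f(\bar x,\cdot)\not\equiv0$.

**Assumption 2.** The endpoints of $T$ are not immobile.

We call such an $\bar x$ a *starting point*. Under these assumptions $T_*$ and all the orders are finite, and the Slater condition is equivalent to $T_*=\emptyset$ (Kostyukova et al., 2008, Proposition 3.6).

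**Remark 2.1.** We shall impose rational linear equations on the variables. Gaussian elimination removes them in polynomial time and does not change the family of functions $f(x,\cdot)$. The old variables become rational affine functions, of polynomial size, of the new ones. If the equations are inconsistent, we take $f\equiv1$. Thus the resulting problem always has the form (2.1).

A *straight-line program* is a sequence of integers that starts with $1$, in which each further term is specified as the sum, difference or product of two earlier terms. PosSLP asks whether the last term is positive (Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen, 2009). No polynomial algorithm for it is known, and conditional evidence of its hardness is given in (Bürgisser and Jindal, 2023).

The *sum of square roots problem* asks whether $\sum_i\sqrt{a_i}>b$ for given positive integers $a_i,b$ (Garey, Graham and Johnson, 1976). All our reductions are polynomial-time many-one reductions.

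We need the following consequence of quantifier elimination (Basu, Pollack and Roy, 2006, Theorem 14.16) and of the Cauchy bounds for roots.

**Proposition 2.1.** *Let $S\subset\mathbb R$ be defined by a formula with the quantifier prefix $\exists\xi\in\mathbb R^k\ \forall s\in\mathbb R$. Suppose its polynomials have degree at most $\Delta$, where $\Delta\ge2$, and integer coefficients of at most $b$ bits. Then each boundary point $\rho$ of $S$ is a root of a nonzero integer polynomial of degree $\Delta^{O(k)}$. If $\rho\ne0$, then $\big|\log_2|\rho|\big|\le b\Delta^{O(k)}$.*

## 3 The construction of SIP problems from programs

### 3.1 Description of the construction

**Definition 3.1.** A *normalized program* of length $N$ computes numbers $v_1,\dots,v_N$. It starts with $v_1=1$, and each instruction is either

- *unary*: $v_k=v_a$ or $v_k=v_a^2$, where $a<k$; or
- *binary*: $v_k=(v_a+v_b)/2$ and $v_{k+1}=(v_a-v_b)/2$, where $a<b<k$.

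All these numbers lie in $[-1,1]$. The data of the construction are:

- a normalized program of length $N\ge2$;
- an integer $J$ with $0\le J\le N$, and an even integer $K$ with $2\le K\le N$;
- a list $k(i)$, $i\in I$, of at most $N^2$ positions computed by unary instructions, with repetitions allowed.

Put $h=1/(4N)$, $\theta=h/32$ and $\delta_k=\theta^{N+1-k}$. Let $\alpha_1=-\delta_1$ and $\alpha_k=(k-1)h$ for $k\ge2$. The *nodes* are

$$
\tau_k=\alpha_k+\delta_kv_k\quad(1\le k\le N),\qquad \beta_j=-jh\quad(1\le j\le J).\tag{3.1}
$$

Their set $Z$ lies in $[-1/4,1/4]$, distinct nodes are at least $h/2$ apart, and $\tau_1=0$. The numbers $\tau_k$ may have exponentially many digits, and the construction does not compute them.

Let $u_k(y)=(y-\alpha_k)/\delta_k$, so that $u_k(\tau_k)=v_k$. For a unary instruction put

$$
\psi_k(y)=\alpha_k+\delta_ku_a(y)\quad\text{or}\quad \psi_k(y)=\alpha_k+\delta_ku_a(y)^2,
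$$

according to its type. Then $\psi_k(\tau_a)=\tau_k$. For a binary instruction put

$$
\psi_k(y,y')=\alpha_k+\delta_k\frac{u_a(y)+u_b(y')}2,\qquad
\psi_{k+1}(y,y')=\alpha_{k+1}+\delta_{k+1}\frac{u_a(y)-u_b(y')}2 .
$$

These two maps send $(\tau_a,\tau_b)$ to $\tau_k$ and $\tau_{k+1}$.

We use positive integers $D\le N^{O(1)}$ and $\Lambda,B\le2^{N^{O(1)}}$ that depend only on $N$ and are fixed in the proof of Theorem 3.4. The vector $x$ consists of the coefficients of the following univariate polynomials:

- a polynomial $E$ of degree at most $D$;
- polynomials $W_i$, $i\in I$, of degree at most $2K$;
- *auxiliary* polynomials $G_k,G_{kl},\tilde G_{kl},U_i,V_i$ of degree at most $D$.

The first equation imposed on $x$ is

$$
\int_{-1}^1E(y)\,dy=\Lambda .\tag{3.2}
$$

For each unary instruction we require the identity

$$
E(\psi_k(y))=G_k(y).\tag{3.3}
$$

For each binary instruction we require

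$$
E(\psi_k(y,y'))+\theta^2E(\psi_{k+1}(y,y'))=\sum_{l=0}^D\big(G_{kl}(y)\,y'^{\,l}+\tilde G_{kl}(y')\,y^l\big).\tag{3.4}
$$

For each $i\in I$, with $k=k(i)$, we require

$$
(W_i\circ u_k-V_i)\circ\psi_k=U_i.\tag{3.5}
$$

Comparison of coefficients turns (3.2)–(3.5) into rational linear equations in $x$.

List all the auxiliary polynomials as $F_1,\dots,F_r$, and put $m=2r+1$. Let $C_l$ be the Chebyshev polynomials, so that $C_l(\cos\varphi)=\cos l\varphi$. The constraint function is

$$
f(x,t)=-E(C_m(t))-\frac1{2rB}\sum_{l=1}^rC_l(t)F_l(C_m(t)).\tag{3.6}
$$

Problem (3.2)–(3.6) can be written down in time $N^{O(1)}$.

### 3.2 Justification of the construction

Call a real number *moderate* if its absolute value is at most $2^{N^{O(1)}}$. Call a polynomial in one or two variables moderate if its degree is $N^{O(1)}$ and its coefficients are moderate. All implied constants are absolute. Only magnitudes are restricted, not denominators.

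Sums and products of $N^{O(1)}$ moderate polynomials are moderate. So is a composition of two of them, and so are the quotient and remainder on division by a monic moderate univariate polynomial. By Lagrange interpolation at equidistant points, a univariate polynomial of degree $N^{O(1)}$ with moderate values on $T$ is moderate.

The first lemma shows that the single constraint (3.6) makes $E$ dominate all the auxiliary polynomials.

**Lemma 3.1.** *(a) If $|F_l|\le BE$ on $T$ for all $l$, then $-f(x,t)\ge E(C_m(t))/2\ge0$ on $T$.*

*(b) If $f(x,\cdot)\le0$ on $T$, then $E\ge0$ and $|F_l|\le4rBE$ on $T$ for all $l$. Moreover, $f(x,t)=0$ whenever $t\in T$ and $E(C_m(t))=0$.*

*Proof.* Part (a) follows from $|C_l|\le1$ on $T$.

For (b), let $t=\cos\varphi$ and $y=C_m(t)$. Put $\varphi_j=\varphi+2\pi j/m$ and $t_j=\cos\varphi_j$ for $0\le j<m$. Then $t_0=t$ and $C_m(t_j)=y$. Also $\sum_j\cos l\varphi_j=0$ for $0<l<m$. Since $2r<m$, the product formula for cosines gives

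$$
E(y)=-\frac1m\sum_jf(x,t_j),\qquad \frac{F_l(y)}{2rB}=-\frac2m\sum_j\cos(l\varphi_j)f(x,t_j).
$$

All the assertions follow, because $f(x,t_j)\le0$ and $C_m$ maps $T$ onto $T$. □

Let $\Omega$ be the set of values that the maps $\psi_k$ take at the unintended nodes. These are the points of $Z\setminus\{\tau_a\}$ for a unary instruction, and the points of $Z^2\setminus\{(\tau_a,\tau_b)\}$ for a binary one. Thus $|\Omega|\le4N^3$.

**Lemma 3.2.** *Every $\omega\in\Omega$ satisfies $|\omega|\ge2$.*

*Proof.* For $z\in Z\setminus\{\tau_a\}$ we have $h/2\le|z-\alpha_a|\le1$. Hence, for $a<N$,

$$
16/\delta_{a+1}\le|u_a(z)|\le1/\delta_a,\qquad |u_a(\tau_a)|\le1 .
$$

The numbers $\delta_k$ increase with $k$. For a unary instruction we therefore get $|\psi_k(z)-\alpha_k|\ge16$.

Consider a binary instruction. If $z\ne\tau_a$, then

$$
|u_a(z)\pm u_b(z')|\ge16/\delta_{a+1}-1/\delta_b\ge15/\delta_k .
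$$

If $z=\tau_a$ and $z'\ne\tau_b$, the same quantity is at least $16/\delta_{b+1}-1\ge15/\delta_k$. In both cases the two values differ from $\alpha_k$ and $\alpha_{k+1}$, respectively, by at least $15/2$. It remains to note that all $|\alpha_k|\le1/4$. □

We write "$P\equiv Q$ at $z$" if $(y-z)^{2K}$ divides $P-Q$. For $z\in Z$, let $T_z$ be the set of points of $T$ for which $z$ is a nearest node.

**Lemma 3.3.** *(a) There is a moderate polynomial $\chi$ with $\chi\equiv1$ at the points of $Z$ and $\chi\equiv0$ at the points of $\Omega$.*

*(b) Let $Q_z$, $z\in Z$, be moderate polynomials. There is a moderate $\Lambda_0$, depending only on $N$ and the bounds for the $Q_z$, with the following property. For each moderate $\Lambda'\ge\Lambda_0$ there is a moderate polynomial $E_0$ such that*

$$
E_0\equiv Q_z\text{ at }z\ \text{ and }\ E_0\ge Q_z\text{ on }T_z\quad(z\in Z),\qquad E_0\equiv0\text{ at }\omega\quad(\omega\in\Omega),\qquad\int_{-1}^1E_0=\Lambda' .
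$$

*Proof.* Put

$$
R(y)=\prod_{z\in Z}(y-z)^{2K}\prod_{\omega\in\Omega}(1-y/\omega)^{2K},\qquad R_z(y)=\frac{R(y)}{(y-z)^{2K}} .
$$

By Lemma 3.2 these polynomials are moderate, and

$$
R_z\ge(h/4)^{2K(|Z|+|\Omega|)}\quad\text{on }T_z.\tag{3.7}
$$

Hence $\chi_z=1-(1-R_z/R_z(z))^{2K}$ is moderate. It is divisible by $R_z$, and $\chi_z\equiv1$ at $z$. The sum $\chi=\sum_z\chi_z$ proves (a).

Let $Q=\sum_z\chi_zQ_z$. Every polynomial $Q+\lambda R$ satisfies the congruences in (b). The quotient $(Q-Q_z)/(y-z)^{2K}$ is moderate. By (3.7), there is therefore a moderate $\lambda_0$ such that $Q+\lambda R\ge Q_z$ on $T_z$ for all $z$ and all $\lambda\ge\lambda_0$.

Take for $\Lambda_0$ a moderate upper bound of $\int_T(Q+\lambda_0R)$, and choose $\lambda\ge\lambda_0$ so that $\int_T(Q+\lambda R)=\Lambda'$. The set $T_z$ contains $[z-h/4,z+h/4]$, so (3.7) shows that $1/\int_TR$ is moderate. Hence $\lambda$ and $E_0=Q+\lambda R$ are moderate. □

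**Theorem 3.4.** *The parameters $D,\Lambda,B$ can be chosen so that problem (3.2)–(3.6) has the following properties, where $M=(16rB/\theta^2)^N$.*

*(A) For every feasible $x$, the polynomial $E$ is moderate and nonnegative on $T$, and*

$$
E(\tau_k)\le ME(0)\quad(1\le k\le N),\qquad |W_i(v_{k(i)})|\le ME(0)\quad(i\in I).\tag{3.8}
$$

*(B) Let $\varepsilon\in[0,1]$. Let $P_1,\dots,P_J$ be polynomials of degree less than $K$ that are nonnegative on $\mathbb R$. Let $W_i$, $i\in I$, be polynomials of degree at most $2K$ with*

$$
W_i(v_{k(i)})=0,\qquad|W_i'(v_{k(i)})|\le2^N\varepsilon .\tag{3.9}
$$

*Suppose that all coefficients of the $P_j$ and $W_i$ are at most $2^N$ in absolute value. Then there is a feasible $x$ with these $W_i$ such that*

$$
E(0)=\varepsilon^2,\qquad E(\beta_j+y)=\varepsilon^2+P_j(y)\pmod{y^K}\quad(1\le j\le J),\tag{3.10}
$$

$$
-f(x,t)\ge\tfrac12\big(\varepsilon^2+\operatorname{dist}(C_m(t),Z)^K\big),\quad t\in T.\tag{3.11}
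$$

*Proof.* We begin with (B). Consider the polynomials

$$
Q_{\tau_k}(y)=(y-\tau_k)^2,\qquad Q_{\beta_j}(y)=P_j(y-\beta_j)+(y-\beta_j)^K .
$$

Their bounds depend only on $N$. Fix a moderate integer $\Lambda\ge\Lambda_0+2$, apply Lemma 3.3(b) with $\Lambda'=\Lambda-2\varepsilon^2$, and put $E=\varepsilon^2+E_0$. Then (3.2) and (3.10) hold.

Let

$$
H(y)=\prod_{k=1}^N(y-\tau_k)\prod_{j=1}^J(y-\beta_j)^{K/2},
$$

and let $\mu_z\in\{2,K\}$ be the multiplicity of the node $z$ as a root of $H^2$. On $T_z$ we have $E_0(y)\ge(y-z)^{\mu_z}$. Also $|y-z|\le1$ there, because $0\in Z$. Consequently,

$$
E_0(y)\ge\operatorname{dist}(y,Z)^K,\qquad H(y)^2\le4^{\deg H}E_0(y),\quad y\in T.\tag{3.12}
$$

We shall satisfy (3.3)–(3.5) with auxiliary polynomials of the form

$$
\varepsilon^2A_0+\varepsilon HA_1+H^2A_2,\qquad A_0,A_1,A_2\text{ moderate}.\tag{3.13}
$$

1) Consider (3.3). The polynomial $E_0\circ\psi_k$ vanishes to order at least $2$ at $\tau_a$. It vanishes to order at least $2K$ at every other node, since $\psi_k$ sends that node into $\Omega$. So it is divisible by $H^2$, and $G_k=\varepsilon^2+E_0\circ\psi_k$ has the form (3.13).

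2) Consider (3.4), and put $\Phi=E_0\circ\psi_k+\theta^2E_0\circ\psi_{k+1}$. We claim that

$$
\partial_y^i\partial_{y'}^l\Phi(z,z')=0\qquad(z,z'\in Z,\ \ i<\mu_z,\ \ l<\mu_{z'}).\tag{3.14}
$$

If $(z,z')\ne(\tau_a,\tau_b)$, both maps send $(z,z')$ into $\Omega$. Then all derivatives of $\Phi$ of total order less than $2K$ vanish at this point, which suffices.

At $(\tau_a,\tau_b)$ use the coordinates $w=u_a(y)-v_a$ and $w'=u_b(y')-v_b$. Recall that $\theta\delta_{k+1}=\delta_k$. Up to terms of degree at least $2K\ge4$,

$$
\Phi=\frac{\delta_k^2}4\big((w+w')^2+(w-w')^2\big)=\frac{\delta_k^2}2(w^2+w'^2).
$$

The monomials $1,w,w',ww'$ are absent, and (3.14) follows.

Divide $\Phi$ by $H(y)^2$, and then divide the remainder by $H(y')^2$. The final remainder satisfies (3.14) and has degree less than $\deg H^2$ in each variable. By uniqueness of Hermite interpolation, applied in each variable, it is zero. Thus

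$$
\Phi=H(y)^2\Phi_1(y,y')+H(y')^2\Phi_2(y,y')
$$

with moderate $\Phi_1,\Phi_2$. Expand the first term in powers of $y'$ and the second in powers of $y$. This gives $G_{kl}$ and $\tilde G_{kl}$, after adding $(1+\theta^2)\varepsilon^2$ to $G_{k0}$. They have the form (3.13).

3) Consider (3.5). By (3.9),

$$
(W_i\circ u_k)(y)=\varepsilon\lambda(y-\tau_k)+(y-\tau_k)^2S(y)
$$

with a moderate number $\lambda$ and a moderate polynomial $S$. Put $V_i=(1-\chi)\cdot(W_i\circ u_k)$, which is divisible by $H^2$. Equation (3.5) then gives

$$
U_i=\varepsilon\lambda(\psi_k-\tau_k)\chi(\psi_k)+(\psi_k-\tau_k)^2\chi(\psi_k)S(\psi_k).
$$

Here $\psi_k-\tau_k$ vanishes at $\tau_a$, and $\chi(\psi_k)$ vanishes to order at least $2K$ at all other nodes. Hence $U_i$ has the form (3.13).

Choose $D=N^{O(1)}$ at least as large as all the degrees that occurred. By (3.12) and $2\varepsilon|H|\le\varepsilon^2+H^2$, each polynomial (3.13) is bounded in absolute value on $T$ by a moderate multiple of $E$. This multiple is uniform in the data of (B). Fix a moderate integer $B$ exceeding it. Lemma 3.1(a) and (3.12) now give feasibility and (3.11).

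We turn to (A). By Lemma 3.1(b), $E\ge0$ on $T$. By (3.2), the polynomial $\int_{-1}^yE$ takes values in $[0,\Lambda]$ on $T$. It is therefore moderate, and so is $E$.

Evaluate (3.3) and (3.5) at $\tau_a$, and (3.4) at $(\tau_a,\tau_b)$. Lemma 3.1(b) and the bound $|z|\le1/4$ for the nodes give, respectively,

$$
E(\tau_k)\le4rBE(\tau_a),\qquad |W_i(v_k)|\le4rB\big(E(\tau_k)+E(\tau_a)\big),
$$

$$
E(\tau_k)+\theta^2E(\tau_{k+1})\le8rB\big(E(\tau_a)+E(\tau_b)\big).
$$

By induction, $E(\tau_k)\le(16rB/\theta^2)^{k-1}E(\tau_1)$. Since $\tau_1=0$, (3.8) follows. □

**Remark 3.1.** A binary instruction produces the sum and the difference together in order to cancel the term $ww'$ in step 2). This cancellation is what allows the errors in (3.8) to be linear in $E(0)$. Section 4 uses this linearity to absorb them.

### 3.3 An example with immobile indices of high algebraic degree

The movement of a zero along the interval can be seen in a small explicit problem. For $N\ge1$ put $u=2^{-N-1}$ and

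$$
f(x,t)=tE_x(y)-26E_x(y^2),\qquad y=1+u+t^2,\qquad E_x(y)=(y-2)\sum_{i=0}^{2N+1}x_iy^i.\tag{3.15}
$$

This problem has $2N+2$ variables, degree $d=8N+8$, and size $N^{O(1)}$.

**Theorem 3.5.** *Problem (3.15) satisfies Assumptions 1 and 2. It has an immobile index of algebraic degree at least $2^N$, and it has no starting point with coordinates in a number field of degree less than $2^N/(2N+1)$.*

*Conversely, in any problem (2.1) satisfying Assumption 1, all immobile indices are algebraic numbers of degree $2^{O(d)}$.*

*Proof.* Let $\rho_k=2^{2^{-k}}$. Since $u\le1/4$, convexity gives

$$
\rho_{N+1}=2^u\le1+4u(2^{1/4}-1)<1+4u/5 .
$$

Also $\rho_N=4^u>1+u$. Thus $t_k=\sqrt{\rho_k-1-u}$ lies in $(0,1)$ for $1\le k\le N$.

Let $x$ be feasible. We have $E_x(\rho_0)=0$. If $E_x(\rho_{k-1})=0$, then $f(x,\pm t_k)=\pm t_kE_x(\rho_k)$. Both values are nonpositive, so $E_x(\rho_k)=0$. By induction, all the indices $\pm t_k$ are immobile.

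By Eisenstein's criterion, $\rho_N$ has degree $2^N$. Hence $t_N$ has degree at least $2^N$. For a feasible $x\ne0$, the number $\rho_N$ is a root of the nonzero polynomial $\sum_ix_iy^i$. This proves the assertion about number fields.

Now choose $\bar x$ with $E_{\bar x}(y)=\prod_{k=0}^N(y-\rho_k)^2$. For $1+u\le y\le2+u$ we have $|y-2|\le1$, $y-\rho_{N+1}\ge u/5$ and $\prod_{k=1}^{N+1}(y+\rho_k)\ge1/u$. Therefore

$$
0\le E_{\bar x}(y)=E_{\bar x}(y^2)\left(\frac{y-2}{(y-\rho_{N+1})\prod_{k=1}^{N+1}(y+\rho_k)}\right)^2\le25E_{\bar x}(y^2).
$$

Thus $f(\bar x,t)\le-E_{\bar x}(y^2)\le 0$, and the last inequality is strict on $T$ except at the points $\pm t_k$. Both assumptions follow.

For the converse, we may suppose that $f_1,\dots,f_n$ are linearly independent, so that $n\le d+1$. By the Lukács theorem (Szegő, 1975, Theorem 1.21.1), $x$ is feasible if and only if

$$
-f(x,s)=A_1(s)^2+(1-s^2)A_2(s)^2
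$$

identically in $s$, for some $A_1,A_2$ of degree at most $d$. (For an odd degree, add $\varepsilon s^{2d}$ and let $\varepsilon\to0$.)

Introduce the powers of $t$ as new variables by $z_0=1$, $z_{l+1}=tz_l$. The condition "$t\in T$ and $f(x,t)<0$ for some $x\in X$" then becomes an existential formula of degree $2$ in $O(d)$ variables. It defines $T\setminus T_*$. As $T_*$ is finite, its points are boundary points of this set, and Proposition 2.1 applies. □

## 4 Use of the construction in lower bounds

### 4.1 Existence of immobile indices

**Lemma 4.1.** *From a straight-line program computing integers $w_1=1,w_2,\dots,w_L$, one can construct in polynomial time a normalized program that computes $\lambda w_1,\dots,\lambda w_L$ for some common $\lambda>0$.*

*Proof.* After copying, a binary instruction can be applied to any two available numbers $v,v'$ in either order. So a bounded number of instructions produces each of $(v\pm v')/2$, $0$, $v/2$, and

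$$
\frac{vv'}2=\frac12\Big[\Big(\frac{v+v'}2\Big)^2-\Big(\frac{v-v'}2\Big)^2\Big].
$$

Suppose that $\lambda w_1=\lambda,\dots,\lambda w_i$ are available. If $w_{i+1}=w_a\pm w_b$, compute $(\lambda w_a\pm\lambda w_b)/2$ and halve the previous $i$ numbers. The new common factor is $\lambda/2$.

If $w_{i+1}=w_aw_b$, compute $(\lambda w_a)(\lambda w_b)/2$ and the numbers $(\lambda w_l)\lambda/2$ for $l\le i$. The new common factor is $\lambda^2/2$. The total length is $O(L^2)$. □

**Theorem 4.2.** *Let the entries of an integer matrix $A$ be given by a straight-line program. One can construct in polynomial time a problem (2.1) that satisfies Assumptions 1 and 2, has $q(t)\le1$ for all $t\in T$, and has the following properties:*

*(a) if the system of strict inequalities $A\xi>0$ is solvable, then the Slater condition holds and $T_*=\emptyset$;*

*(b) otherwise, $0\in T_*$.*

*In particular, for such problems it is PosSLP-hard to decide whether $T_*=\emptyset$, and also to decide whether $0\notin T_*$.*

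*Proof.* Let $A$ have $J$ rows and $\nu$ columns. By Lemma 4.1, a normalized program computes the numbers $a_{jl}=\lambda A_{jl}$ with $\lambda>0$. By appending copies we may assume that each $a_{jl}$ is computed by a unary instruction and that $N\ge\max\{2,J,\nu\}$.

Apply the construction with $K=2$ and with one polynomial $W_{jl}$ attached to the position of each $a_{jl}$. Add variables $\xi_l,w_{jl}$ and the linear equations

$$
W_{jl}(u)=w_{jl}-\xi_lu\ \ \text{identically in }u,\qquad\sum_{l=1}^\nu w_{jl}=E(\beta_j)+(\nu M+1)E(0).\tag{4.1}
$$

Use Theorem 3.4(B) with $\varepsilon=0$, $P_j=0$ and $W_{jl}=0$. Together with $\xi=0$ and $w=0$, it gives a feasible point $\bar x$ such that

$$
-f(\bar x,t)\ge\tfrac12\operatorname{dist}(C_m(t),Z)^2 .
$$

Since $C_m(\pm1)=\pm1\notin Z$, Assumptions 1 and 2 hold. The derivative of $C_m$ does not vanish where $|C_m|<1$. So all zeros of $f(\bar x,\cdot)$ in $T$ have multiplicity two, and $q(t)\le1$.

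Suppose that $A\tilde\xi>0$. We may assume that $|\tilde\xi_l|\le1$. For a small $\varepsilon>0$ put

$$
\xi=\varepsilon\tilde\xi,\qquad w_{jl}=a_{jl}\xi_l,\qquad P_j=\varepsilon\sum_la_{jl}\tilde\xi_l-(\nu M+2)\varepsilon^2 .
$$

The constants $P_j$ lie in $[0,1]$, and the polynomials $W_{jl}(u)=\xi_l(a_{jl}-u)$ satisfy (3.9). Theorem 3.4(B) gives a point that satisfies (4.1), by (3.10). It is a Slater point, by (3.11). This proves (a).

For any feasible point, (3.8), (4.1) and $E(\beta_j)\ge0$ give

$$
\sum_la_{jl}\xi_l\ge\sum_lw_{jl}-\nu ME(0)\ge E(0),\qquad j=1,\dots,J.
$$

If $A\xi>0$ is not solvable, it follows that $E(0)=0$ at every feasible point. As $m$ is odd, $C_m(0)=0$. Lemma 3.1(b) then shows that $0\in T_*$, which proves (b).

Finally, an integer $w$ is positive if and only if the system $\xi>0$, $w\xi>0$ is solvable. □

### 4.2 Reduction of a finite system to one constraint

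Consider a system in the variables $\xi\in\mathbb R^\nu$:

$$
g_j(\xi,s)=\sum_{l=0}^{2p}g_{jl}(\xi)s^l\ge0,\quad\forall s\in\mathbb R,\quad j=1,\dots,J,\tag{4.2}
$$

where $p\ge1$ and the $g_{jl}$ are explicitly listed rational affine functions.

The next lemma combines quantifier elimination with repeated squaring. This technique is known from semidefinite programming (Porkolab and Khachiyan, 1997; Bodirsky et al., 2024).

**Lemma 4.3.** *From a system (4.2) one can compute in polynomial time a new system of the same form and a polynomially bounded positive integer $e$ with the following properties. The new system is solvable if and only if the old one is. It contains the inequalities $1\pm\xi_i\ge0$ for all its variables. With $\gamma=2^{-2^e}$, it is solvable whenever some $\xi$ satisfies*

$$
g_j(\xi,s)\ge-\gamma\quad\text{for all }j\text{ and all }|s|\le1/\gamma .\tag{4.3}
$$

*Proof.* Apply Proposition 2.1 to the set of $\rho$ for which (4.2) has a solution in $[-\rho,\rho]^\nu$. We obtain a polynomially bounded $L\ge1$ such that a solvable system has a solution with $|\xi_i|\le2^{2^L}$.

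Put $\zeta_0=1/2$ and add variables $\zeta_1,\dots,\zeta_L$. Multiply the constant term of each original function $g_{jl}$ by $\zeta_L$. Add the constraints $s^2+2\zeta_{i-1}s+\zeta_i\ge0$, which mean $\zeta_i\ge\zeta_{i-1}^2$. Finally, restrict all variables to $[-1,1]$.

In a solution of the new system $\zeta_L>0$, and $\xi/\zeta_L$ solves the old system. Conversely, take $\zeta_i=2^{-2^i}$ and multiply a bounded solution of the old system by $\zeta_L$.

For the new system, let $\Gamma$ be the set of all $\gamma>0$ for which (4.3) is solvable. It is a nonempty half-line. If $\inf\Gamma=0$, then compactness and the bounds on the variables give an exact solution. Otherwise Proposition 2.1 gives $\inf\Gamma>2^{-2^e}$, for a polynomially bounded $e$ that depends only on the size. □

**Theorem 4.4.** *From a system (4.2) one can construct in polynomial time a problem (2.1) that satisfies the Slater condition if the system is solvable, and is infeasible otherwise.*

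*Proof.* We may assume that the system is the one produced by Lemma 4.3. Put $K=2p+2$. Use the normalized program

$$
v_1=v_2=1,\quad (v_3,v_4)=(1,0),\quad (v_5,v_6)=(\tfrac12,\tfrac12),\quad v_k=v_{k-1}^2\ \ (7\le k\le N).\tag{4.4}
$$

Its last value is $\eta=2^{-2^{N-6}}$. Take $N\ge\max\{7,J,K\}$ so large that $2K(1+|g_{jl}(\xi)|)\le2^N$ on $[-1,1]^\nu$ for all $j,l$. One more requirement on $N$ appears at the end of the proof.

Let $e_{jl}$ be the coefficient of $y^l$ in $E(\beta_j+y)-E(0)$. Attach polynomials $W_0$ and $W_{jl}$, for $1\le j\le J$ and $0\le l\le2p$, to position $N$. Add the variables $\xi$ and the identities in $u$

$$
W_0(u)=2ME(0)-\frac{u^{2K}}{2M},\tag{4.5}
$$

$$
W_{jl}(u)=\frac{u^K}{2M}\big(e_{jl}-u^{2p-l}g_{jl}(\xi)\big).\tag{4.6}
$$

These are rational linear equations of polynomial size. Their effect is that, near $\beta_j$, the polynomial $E$ reproduces $g_j$ on the scale $\eta$.

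1) Let $\xi$ solve the system. Put $\varepsilon=\eta^K/(2M)$ and $P_j(y)=\eta^{2p}g_j(\xi,y/\eta)$. Define $W_0$ and $W_{jl}$ by (4.5) and (4.6), with $\varepsilon^2$ in place of $E(0)$ and $\eta^{2p-l}g_{jl}(\xi)$ in place of $e_{jl}$.

All these $W$-polynomials vanish at $\eta$, and

$$
|W_0'(\eta)|\le2K\varepsilon,\qquad|W_{jl}'(\eta)|\le2p\,|g_{jl}(\xi)|\,\varepsilon .
$$

So Theorem 3.4(B) applies. The resulting point satisfies (4.5) and (4.6), by (3.10). It is a Slater point, by (3.11).

2) Conversely, take any feasible point. From (3.8) and (4.5) we obtain

$$
0\le E(0)\le\eta^{2K}/(2M^2).\tag{4.7}
$$

Then (3.8) and (4.6) give

$$
|e_{jl}-\eta^{2p-l}g_{jl}(\xi)|\le2M^2E(0)\eta^{-K}\le\eta^{2p+2},\qquad0\le l\le2p.
$$

The coefficients $e_{jl}$ with $l>2p$ are moderate, by Theorem 3.4(A).

Suppose that $\eta\le\gamma/2$ and $|s|\le1/\gamma$. Then $|\eta s|\le1/2$ and $\beta_j+\eta s\in T$. Expanding $E$ at $\beta_j$, we get

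$$
0\le\eta^{-2p}E(\beta_j+\eta s)\le g_j(\xi,s)+\kappa\,\eta\,\gamma^{-2p-1},
$$

where $\kappa=2^{N^{c_0}}\ge2$ and $c_0$ is an absolute constant.

We now require $2^{N-6}\ge N^{c_0}+K2^e$. This holds, together with the earlier requirements, for a polynomially bounded $N$. It gives $\kappa\eta\le\gamma^{2p+2}$, and in particular $\eta\le\gamma/2$. Thus $\xi$ satisfies (4.3), and the system is solvable by Lemma 4.3. □

**Corollary 4.5.** *The following three problems are polynomially equivalent: solvability of systems (4.2), feasibility of problems (2.1), and verification of the Slater condition for problems (2.1) that are not assumed feasible. Exact feasibility of rational second-order cone programs reduces to each of them.*

*Proof.* Theorem 4.4 reduces the first problem to the other two.

A polynomial constraint on $T$ takes the form (4.2) after substituting $t=2s/(1+s^2)$ and clearing denominators. The Slater condition holds if and only if there are $x_0\ge1$ and $x$ with $x_0f_0+\sum_ix_if_i\le-1$ on $T$. This gives the two opposite reductions.

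Finally, $\|(w_1,\dots,w_k)\|_2\le w_0$ holds if and only if there are $\zeta_1,\dots,\zeta_k$ with $\sum_i\zeta_i\le w_0$ and $\zeta_i+2w_is+w_0s^2\ge0$ for all $i$ and $s$. Indeed, the last conditions mean that $\zeta_i\ge0$, $w_0\ge0$ and $w_i^2\le\zeta_iw_0$. □

For general semidefinite and second-order cone programs, the equivalence of strict and non-strict feasibility appears in (Meiburg, 2026).

### 4.3 The starting point of the DIO algorithm

In Theorem 3.5 there is no rational starting point. Under the Slater condition such points exist, but they can all be very long.

**Proposition 4.6.** *For every $N\ge7$ there is a problem (2.1) of size $N^{O(1)}$ that satisfies the Slater condition and in which every rational feasible point has size at least $2^N/N^{O(1)}$.*

*Proof.* Take the construction with program (4.4), $J=0$, $K=2$ and the single additional identity (4.5). As in the proof of Theorem 4.4, the Slater condition holds and (4.7) is valid at every feasible point.

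Let $x$ be a rational feasible point. Then $E$ is a nonzero rational polynomial, and its size is at most $N^{O(1)}$ times that of $x$.

If $E(0)>0$, then (4.7) shows that the denominator of $E(0)$ is at least $1/\eta$. If $E(0)=0$, then $E(\tau_N)=0$ by (3.8). Since $4N\tau_N=N-1+\eta/32$, the denominator of this rational root is at least $1/\eta$. In either case, using the rational root theorem in the second, the size of $E$ is at least $\log_2(1/\eta)=2^{N-6}$. □

**Proposition 4.7.** *Consider problems (2.1) that satisfy Assumptions 1 and 2 and are given together with a rational starting point $\bar x$.*

*(a) If all zeros of $f(\bar x,\cdot)$ in $T$ are rational, then the DIO algorithm can be carried out in polynomial time.*

*(b) Without this restriction, the sum of square roots problem reduces to deciding whether $T_*=\emptyset$.*

*Proof.* (a) The active indices are rational roots of a given nonzero polynomial. There are at most $d$ of them, and they can be found in polynomial time. Each iteration solves one rational linear program of polynomial size for each of these indices.

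Each iteration except the last increases a current lower estimate $q_i$ of an immobility order by two. Since $\sum_i(q_i+1)\le\deg f(\bar x,\cdot)\le d$, there are at most $d/2+1$ iterations.

(b) After collecting equal terms, we must decide whether $\sum_{i=1}^kw_i\sqrt{a_i}>b$, where $a_i,w_i,b$ are positive integers and the $a_i$ are distinct. Put $a_0=1/4$, and let $L_0,\dots,L_k$ be the Lagrange basis polynomials for the points $a_0,\dots,a_k$. With $y=(1+t)\max_ia_i$, define

$$
-f(x,t)=\prod_{i=0}^k(y^2-a_i)^2+x_0y-\sum_{i=1}^kx_iL_i(y^2),\qquad x_0=\frac1b\sum_{i=1}^kw_ix_i .
$$

The point $\bar x=0$ is a starting point. Its active indices correspond to $y=\sqrt{a_i}$ and lie in the interior of $T$. The function $f(x,\cdot)$ is negative at all of them if and only if

$$
x_0>0,\qquad x_i<x_0\sqrt{a_i},\quad i=1,\dots,k.
$$

If $x$ satisfies these inequalities, then by compactness $\varepsilon x$ is a Slater point for small $\varepsilon>0$. So the Slater condition is equivalent to their solvability. In view of the definition of $x_0$, they are solvable exactly when $\sum_iw_i\sqrt{a_i}>b$. □

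## 5 Discussion

The difficulty of verifying the Slater condition for problem (2.1) depends on what is known about the starting point, as Table 1 shows.

Table 1: Verification of the Slater condition for one polynomial constraint. Assumption 2 is imposed in the first three rows.

| Information about the starting point | Complexity |
|---|---|
| Given, rational, with rational active indices | Polynomial, by the DIO algorithm |
| Given and rational | At least as hard as the sum of square roots problem |
| Known to exist | PosSLP-hard |
| None | Equivalent to solvability of (4.2); at least as hard as second-order cone feasibility |

Thus the DIO algorithm cannot be replaced by a polynomial algorithm working from the problem data alone unless PosSLP is solvable in polynomial time. This obstacle needs neither nonlinearity in $x$, nor a multidimensional index set, nor high immobility orders.

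The hardness statements are reductions, and we do not claim NP-hardness. Theorem 3.5 and Proposition 4.6 need no complexity hypothesis. They exclude polynomial algorithms that list the coefficients of the minimal polynomials of the immobile indices, or that output a rational feasible point in binary whenever one exists. They do not exclude succinct descriptions of these objects. All our bounds concern exact computation, and not the search for approximately feasible points.

Our arguments leave two questions open. The first is whether second-order cone feasibility reduces to the determination of immobile indices when Assumption 1 is guaranteed. The second is whether general semidefinite feasibility reduces to the feasibility of (2.1).
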